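# Limits of the mesoscopic approach to minority games in herd regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states an exact Markov representation of the minority game needs when the memory $m$ and the number $S$ of strategies per agent are fixed and the number $N$ of agents grows. For the steplike payoff and nearly equal fractions, a bounded number is known to suffice. We prove that this extends to no strictly increasing payoff. For randomly drawn strategies, with probability tending to one, a positive power of $N$ is needed even if hidden states are allowed, and for payoffs such as $\tanh x$ no finite number suffices.

For the linear payoff and nearly equal fractions, $O(N^{2^m})$ states suffice. For $S=2$ and $m\ge5$ we show that this exponent cannot be lowered by more than 2, by constructing cycles of length at least $cN^{2^m-2}$ that are reachable from zero utilities. They occur in some populations whose fractions differ by a bounded number of agents, and in random populations with probability bounded away from zero. With exactly equal fractions, cycle lengths stay bounded.

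*Keywords:* minority game, Markov process, quenched disorder, de Bruijn graph

## 1. Introduction

A reduced description of a large adaptive system is most useful when its size does not depend on the number of individuals. The minority game (MG) [1,2] is a natural place to look for one, since in its herd regime many agents hold the same strategies. The replica method [3] and the generating functional [4] give averages when the numbers of agents and of histories grow together. They do not address the number of states at fixed memory.

A dynamical approach was taken by Jefferies, Hart and Johnson [5], who wrote the game as a map on scores and histories. They noted that on a periodic orbit the payoffs following each history must sum to zero. In simulations they saw period $2^{m+1}$ for the steplike payoff and much longer, run-dependent periods for the linear one. Shalizi and Albers [6] gave an upper bound on the period of a deterministic variant that is exponential in $N$. For the steplike payoff, Acosta et al. [7] proved strict period-two dynamics when every possible agent is present once.

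Wawrzyniak and Wiślicki [8,9] developed the *mesoscopic approach*, in which agents with the same strategies are merged into *fractions*. For the steplike payoff they obtained a Markov chain whose size is bounded independently of $N$. For the linear payoff they took the history and the ranking of strategies as the state, found attractors of length $2^{m+1}$ for equal fractions, and observed that unequal fractions add states to them. Ref. [9] asserts a finite Markov representation for any payoff.

Here we determine how far this reduction can go. The set of rankings is always finite, so the question is whether a small Markov chain generates the ranking process exactly. For random populations and strictly increasing payoffs, with probability tending to one, no chain of bounded size does. Our main construction concerns the linear payoff with $S=2$ and $m\ge5$. There, moving a bounded number of agents between equal fractions can create a cycle that nearly exhausts the microscopic state space, in the sense of the exponent of $N$. We know of no earlier proved lower bound, growing with $N$ at fixed memory, on the period or on the number of states.

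The game is defined in section 2 and the results are stated in section 3. The proofs are in section 4.

## 2. The formal definition of the game

There are $N$ agents and $P=2^m$ histories $\mu$, the possible strings of the last $m\ge1$ minority decisions. A strategy is a vector $\beta\in\{-1,1\}^P$, and each agent holds $S\ge2$ of them. At time $t$ an agent plays the entry $\beta_{\mu(t)}$ of its strategy of highest utility. Ties are broken uniformly and independently.

The demand $A(t)$ is the sum of the actions. The minority decision is $-\operatorname{sgn}A(t)$, or a fair coin if $A(t)=0$. The initial history is uniform, all utilities start at zero, and strategy $\beta$ gains $-\beta_{\mu(t)}g(A(t))$ at time $t$. Hence

$$U_\beta(t)=\beta\cdot v(t),\qquad v(0)=0,\qquad v(t+1)=v(t)-g(A(t))\,e_{\mu(t)}, \tag{1}$$

where $e_\mu$ is a coordinate vector. The pair $(\mu,v)$ is the *microstate*, and it is a Markov chain. The payoff $g$ is odd and positive on positive arguments. It may depend on $N$, but not on the strategies drawn.

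As in Ref. [9], a *fraction* consists of the agents holding a given sequence of $S$ strategies. There are $G=2^{PS}$ fractions, and a *population* is a list of their sizes $F_\nu$. We put

$$k=N/G,\qquad \varepsilon=\max_\nu|F_\nu/k-1|.$$

In a *random population* all strategies are drawn uniformly and independently. Then $\varepsilon\sqrt N$ is bounded in probability. Throughout, $N$ is large and constants depend only on $m$ and $S$.

## 3. The number of states

The *state* $x(t)$ consists of $\mu(t)$ and the ranking, with ties, of all $2^P$ strategies by utility. For a given population, a *Markov representation* is a time-homogeneous Markov chain $Z(t)$ together with a function $\pi$ such that the process $\pi(Z(t))$ has the same law as the process $x(t)$. The chain may be tailored to the population and may carry hidden information. Let $K$ be the least number of states in a representation, with $K=\infty$ if there is no finite one.

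A state is *decided* if, in every fraction, all best strategies recommend the same action. Its demand is then

$$A(x)=\sum_\nu C_\nu(x)F_\nu,\qquad C_\nu(x)=\pm1.$$

The number $M$ of decided states depends only on $m$ and $S$. A *cycle* is a periodic trajectory of microstates with decided states and nonzero demands, so that no coin is tossed on it. Its *length* is its least period.

**Theorem 1.** *Fix $m\ge1$ and $S\ge2$, and let $g$ be strictly increasing. For a random population, with probability tending to one as $N\to\infty$:*

*(a) $K\ge N^{1/(3M)}$;*

*(b) $K=\infty$ if $g(1),\dots,g(N)$ are linearly independent over $\mathbb Q$, as they are for $g(x)=\tanh(\lambda x)$ with rational $\lambda>0$;*

*(c) $K\ge\sqrt N/\log N$ if $S=2$ and $g(x)=x$.*

**Theorem 2.** *Let $S=2$, $m\ge5$ and $g(x)=x$. There are constants $b_0,c>0$, depending only on $m$, such that for every sufficiently large $N$ the conclusion below holds*

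*(i) for some population with $\max_\nu|F_\nu-N/G|\le b_0$, and*

*(ii) for a random population with probability at least $c$.*

*Started from zero utilities, the game enters with positive probability a cycle of length at least $cN^{P-2}$, and*

$$cN^{P-2}\le K\le P(2N+1)^P .$$

## 4. The mesoscopic perspective

We first show that a small representation forces an exact cancellation of payoffs, which disorder makes unlikely (Secs. 4.1 and 4.2). For the linear payoff we then build trajectories on which each coordinate of $v$ drifts slowly and is occasionally kicked back (Sec. 4.3). Nearly coprime kick sizes produce the long period (Sec. 4.4).

### 4.1. General properties

#### 4.1.1. Stability

*If $\varepsilon<2/G$ and $v_\mu\ne0$, then the demand after history $\mu$ has the sign of $v_\mu$, however ties are broken.*

This is a version of the restoring mechanism of Refs. [5,7,9]. Let $v_\mu>0$, and pair each fraction with the one obtained by reversing the $\mu$-th entry of all its strategies. In a given fraction, let $a_\pm$ be the largest value of $\sum_{\mu'\ne\mu}\beta_{\mu'}v_{\mu'}$ among its strategies with $\beta_\mu=\pm1$, with $\max\emptyset=-\infty$. If $a_+\ge a_-$, the whole fraction plays $+1$.

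The pairing exchanges $a_+$ and $a_-$, so each pair contributes at least $-2\varepsilon k$ to the demand. Some pair has $a_+=a_-$, namely one built from two strategies that differ only at $\mu$. It contributes at least $2k-2\varepsilon k$. Thus $A\ge2k-\varepsilon kG>0$. The case $v_\mu<0$ is symmetric. ∎

Consequently, for $\varepsilon<2/G$,

$$|v_\mu(t)|\le\max_{1\le a\le N}g(a)\quad\text{for all }\mu,t. \tag{2}$$

Using the microstate as the representation gives $K\le P3^P$ for $g=\operatorname{sgn}$, and $K\le P(2N+1)^P$ for $g(x)=x$. If $g(x)=x$ and the fractions are equal, decided demands are multiples of $k$. Every cycle that the game enters then has length at most $P(2G+1)^P$, whatever $N$ is.

#### 4.1.2. Recurrence of the microstate

*Let $\varepsilon<2/G$ and $K<\infty$. If a trajectory of positive probability is in decided states at times $t_0,\dots,t_0+K-1$, then its microstate is the same at two of the times $t_0,\dots,t_0+K$.*

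We use the pumping argument of automata theory [10]. In a representation with $K$ states, the word $x(0),\dots,x(t_0+K)$ is produced by some path of positive probability. This path has $Z(t_1)=Z(t_2)$ for some $t_0\le t_1<t_2\le t_0+K$, and in particular $\mu(t_1)=\mu(t_2)$.

The loop can be repeated. The game therefore produces the block $x(t_1),\dots,x(t_2-1)$ any number of times in a row with positive probability. The states of the block are decided, so each repetition adds the same vector to $v$. By (2), that vector is zero. ∎

#### 4.1.3. A statistical property of fractions

*For a random population, a strictly increasing $g$, and any nonempty list $x_1,\dots,x_n$ of decided states, with repetitions allowed,*

$$\Pr\Big[\sum_i g(A(x_i))=0\Big]=O(N^{-1/2}), \tag{3}$$

*uniformly in $g$ and in the list.*

Consider the two fractions whose strategies all equal $(1,\dots,1)$, or all equal $(-1,\dots,-1)$. Condition on the sizes of all other fractions. Except with probability $O(1/N)$, at least $k$ agents remain, and they are split between the two by fair coins. Moving one agent from the second to the first raises every $A(x_i)$ by 2. So at most one size of the first fraction makes the sum vanish, and it has probability $O(k^{-1/2})$. ∎

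### 4.2. Strictly increasing payoffs

Here we prove Theorem 1(a,b). We may assume $\varepsilon<2/G$.

In an undecided state with history $\mu$, two tied strategies disagree at $\mu$. Hence

$$\xi\cdot v=0\quad\text{for some }\xi\in\{-1,0,1\}^P\text{ with }\xi_\mu\ne0. \tag{4}$$

At the first visit to $\mu$ we have $v_\mu=0$. A fraction built from two strategies that differ only at $\mu$ then tosses coins, so the demand has at least $k/2$ possible values. We use this freedom to prevent later undecided states.

*The general case.* Put $K_0=\lfloor N^{1/(3M)}\rfloor$ and $L=(P+1)K_0+P$. Let $\Gamma$ be the set of sums of at most $L$ increments (1) belonging to decided states. Then $|\Gamma|\le(L+1)^M=O(N^{1/3})$.

At the first visit to each $\mu$, choose the demand so that the new vector $v$ satisfies $\xi\cdot(v+\Delta)\ne0$ for all $\Delta\in\Gamma$ and all $\xi\in\{-1,0,1\}^P$ with $\xi_\mu\ne0$. Since $g$ is injective, each pair $(\xi,\Delta)$ excludes at most one value, so the choice is possible.

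Suppose that the earliest undecided revisit occurs at a time $t<L$, and take $\xi$ from (4). Among the visited histories in the support of $\xi$, take the one whose first visit, at time $t'$, is the latest. All undecided steps strictly between $t'$ and $t$ are first visits outside this support. Hence $\xi\cdot v(t)=\xi\cdot(v(t'+1)+\Delta)\ne0$ for some $\Delta\in\Gamma$, a contradiction.

Thus at most $P$ of the first $L$ steps are undecided, and some $K_0$ consecutive steps are decided. If $K\le K_0$, Sec. 4.1.2 gives a block of at most $K_0$ decided states with zero total increment. Its states with one given history form a list whose payoffs sum to zero. Up to order there are at most $(K_0+1)^M=O(N^{1/3})$ such lists. By (3), the probability that one of them has zero sum is $O(N^{-1/6})$. This proves (a). ∎

*The case of independent payoff values.* At each first visit choose a nonzero demand whose modulus differs from every $|A(x)|$ with $x$ decided, and from the moduli chosen earlier. Let $a$ be the modulus chosen for $\mu$. As long as all revisits have been decided, $\xi\cdot v$ is an integer combination of $g(1),\dots,g(N)$ in which $g(a)$ has coefficient $\pm\xi_\mu$. So (4) fails at every revisit, and all but at most $P$ steps are decided.

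If $K<\infty$, Sec. 4.1.2 gives a list of decided states with zero payoff sum. By independence, $A(x)=-A(x')$ for two of its members, possibly equal. By (3), applied to the $M^2$ pairs, this has probability $O(N^{-1/2})$.

Finally, $\tanh(\lambda a)=(\theta^a-1)/(\theta^a+1)$, where $\theta=e^{2\lambda}$ is transcendental. A nontrivial rational relation among these numbers would be an identity of rational functions of $\theta$. But only the term with the largest $a$ has a pole at $e^{i\pi/a}$. This proves (b). ∎

### 4.3. The payoff $g(x)=x$

From now on $S=2$, $g(x)=x$, and $\varepsilon$ is below a small constant depending on $m$.

#### 4.3.1. The lexicographic ranking

Histories are the vertices of the de Bruijn graph, whose $2P$ edges correspond to minority decisions. Fix an Euler circuit, traversed periodically from time 0, and number the histories $0,\dots,P-1$ in order of first appearance.

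Let $s_j(t)$ be the opposite of the decision with which the circuit next leaves $j$, at time $t$ or later. Each visit to $j$ reverses $s_j$. Put

$$V_j=s_jv_j,\qquad \sigma_j=V_j-\sum_{i>j}V_i .$$

We describe one step of the game in the region

$$\sigma_j>0\ \ (j\ge1),\qquad \sigma_0>-V_{P-1},\qquad \sigma_0\ne0. \tag{5}$$

All $V_j$ are positive there, so by Sec. 4.1.1 the game takes the next edge of the circuit.

Suppose that two strategies first differ at $j$. The one with $\beta_j=s_j$ leads by twice the number $V_j+\sum_{i>j}\theta_iV_i$, for some $\theta_i\in\{-1,0,1\}$. This number is at least $\sigma_j$. For $j=0$ it is at least $\sigma_0+V_{P-1}$ unless every $\theta_i=-1$. So the ranking is strict and lexicographic, with one possible exception: if $\sigma_0<0$, the strategies $\gamma=(s_0,-s_1,\dots,-s_{P-1})$ and $-\gamma$ exchange places.

Under the lexicographic ranking, the demand at history $j$ satisfies

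$$s_jA=N2^{-j-1}+O(\varepsilon N). \tag{6}$$

Indeed, the fractions whose two strategies first differ at $j$ form a proportion $2^{-j-1}$ of all fractions and play $s_j$. The other fractions play opposite actions in pairs, under reversal of the $j$-th entries.

If $\sigma_0<0$, the fractions $(\gamma,-\gamma)$ and $(-\gamma,\gamma)$ switch sides. This adds

$$Q=2\,(F_{\gamma,-\gamma}+F_{-\gamma,\gamma})$$

to $s_jA$ for $j\ge1$, and subtracts it for $j=0$. We call this a *kick*.

It is convenient to rescale:

$$z_0=\frac{N/4-V_0}{4k},\qquad z_j=\frac{V_j-N2^{-j-2}}{4k}\ \ (j\ge1),\qquad \Lambda=2^{P-3}.$$

Then

$$w:=-\frac{\sigma_0}{4k}=\sum_jz_j-\Lambda,\qquad \frac{\sigma_j}{4k}=\Lambda+z_j-\sum_{i>j}z_i\ \ (j\ge1). \tag{7}$$

A visit to $j$ replaces $V_j$ by $s_jA-V_j$. In the region (5) this reads

$$z_j\ \mapsto\ -z_j+\delta+\kappa\chi,\qquad \chi=\mathbf 1[w>0]. \tag{8}$$

Here $\delta=O(\varepsilon)$ and $\kappa=Q/(4k)=1+O(\varepsilon)$ depend only on the population and the position on the circuit.

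#### 4.3.2. The initial phase

*Let $\zeta=0$ or $\zeta=\Lambda-\frac12$. With positive probability the game follows the circuit from time 0, and at time $2P+1$ it has $z=(\zeta,0,\dots,0)+O(\varepsilon+1/N)$.*

We maintain, with errors of this order, $z_0=\pm\zeta$ and $z_j=0$ for every other visited history. Unvisited histories have $V_j=0$. Then $\sigma_j>0$ for every visited $j$, so two strategies that differ on a visited history are ranked lexicographically. At a revisit, (6) therefore holds and $z_j$ changes sign up to $O(\varepsilon)$.

At the first visit to $j$, the $N2^{-j-1}+O(\varepsilon N)$ agents whose strategies first differ at $j$ toss coins. The others contribute $O(\varepsilon N)$, by the same pairing as in (6). So the new value $V_j=s_jA$ can be any integer with the parity of $N$ between $1$ and $N2^{-j-1}-O(\varepsilon N)$. We choose it to give $z_0=\zeta+O(1/N)$, or $z_j=O(1/N)$ for $j\ge1$. By time $2P+1$ history 0 has been revisited twice, which restores the sign of $z_0$. ∎

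Theorem 1(c) follows by taking $\zeta=0$. Without kicks, $\sum|z_j|$ grows by $O(\varepsilon)$ per step. So the ranking stays lexicographic for a number of steps of order at least $1/\varepsilon$, which exceeds $2\sqrt N/\log N$ with probability tending to one.

If $K<\sqrt N/\log N$, the microstate repeats within this stretch, by Sec. 4.1.2. Equal microstates leave by the same edge, so the two times differ by a multiple of $2P$. The two lexicographic demands at history 0 must then sum to zero. By (3), this has probability $O(N^{-1/2})$. ∎

#### 4.3.3. De Bruijn representation

For the rest of section 4 let $m\ge5$. The two constant histories, which carry loops, are called *homogeneous*. The others are called *ordinary*.

*The edges of the de Bruijn graph split into the two loops, a Hamiltonian cycle, and a simple cycle through all ordinary histories.*

We use a shift register and its translate, a standard device for finding edge-disjoint cycles [12]. Write histories as words over $\mathbb F_2$. There is a linear form $\phi$ such that $a\mapsto(a_2,\dots,a_m,\phi(a))$ permutes the nonzero words in a single cycle [11]. The all-ones word $\mathbf 1$ is not fixed, so $\phi(\mathbf 1)=0$.

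Translation by $\mathbf 1$ therefore maps the edges with feedback $\phi$ onto the remaining edges, which have feedback $\phi+1$. These form a loop at $\mathbf 1$ and a cycle through all other words. The first cycle contains $10\dots0\to0\dots01$, and the second contains $10\dots0\to0\dots0\to0\dots01$. Exchanging these two paths gives the claim. ∎

Choose as history 0 an ordinary history that does not directly follow a homogeneous one on the Hamiltonian cycle. Our circuit runs from 0 around the Hamiltonian cycle, taking both loops on the way, and then around the other cycle.

Times $2Pr+1,\dots,2P(r+1)$ form *round* $r$. Its *first pass* visits $1,2,\dots,P-1,0$, with each homogeneous history $h$ visited twice in a row. The next history, $h+1$, is ordinary. Its *second pass* visits each ordinary history once and ends with 0.

Let $\kappa_j$ be the value of $\kappa$ at the last visit to $j$ in the first pass. At the first of the two visits to $h$, the sign vector $s$ is the same as at the visit to $h+1$, so the kick size there is $\kappa_{h+1}$.

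We study the *auxiliary system* given by (8), with $\chi$ set to zero throughout the second pass. In Sec. 4.4 we check that the game agrees with it. At the start of a round define

$$y_0=z_0-\Lambda,\qquad y_j=z_j\ \ (j\ne0\text{ ordinary}),\qquad y_h=-z_h\ \ (h\text{ homogeneous}).$$

Let $w_j,\chi_j$ be the values of $w,\chi$ used at the last visit to $j$ in the first pass. Let $\hat w_h,\hat\chi_h$ be those used at the first visit to $h$. Applying (8) twice gives the increments over one round:

$$\Delta y_j=d_j-\kappa_j\chi_j\ \ (j\text{ ordinary}),\qquad \Delta y_h=d_h+\kappa_{h+1}\hat\chi_h-\kappa_h\chi_h. \tag{9}$$

The *drifts* $d_j=O(\varepsilon)$ are the same in every round.

#### 4.3.4. Avalanches of kicks

A kick raises $w$ for the rest of the pass and may trigger further kicks. We must show that such avalanches stay below the margin $\Lambda=2^{P-3}$. The following abstract estimate does so because it grows with base $3/2$.

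*For $E\ge n\ge2$ there is $\eta>0$ with the following property. Let $0<d_j\le\eta$ and $|\kappa_j-1|\le\eta$ for $1\le j\le n$, and let $d_n\ge d_1+\dots+d_{n-1}$. Put*

$$W_j=\sum_{i\ge j}y_i-\sum_{i<j}y_i .$$

*Start from $|y_j|\le1$. Suppose that in each round before time $r^*$ we have $\Delta y_j=d_j-\kappa_j\chi_j$ with $\chi_j\in\{0,1\}$, where $\chi_j=1$ if $W_j>E$ and $\chi_j=0$ if $W_j<-E$ at the start of that round. Then, up to and including time $r^*$,*

$$\sum_j|y_j|\le6(4E+8)(3/2)^{n-1}. \tag{10}$$

Put $B_j=(4E+8)(3/2)^{j-1}$, $T=\lceil2B_n\rceil$ and $\eta=1/(2nT)$. All times below are at most $r^*$.

*Stage 1: a lower bound on $W_n$.* By the assumption on $d_n$, the value $W_n$ can decrease only when $\chi_n=1$, and then by less than 2. Hence $W_n\ge-E-2$ at all times.

*Stage 2: the number of kicks.* Call a time *calm* if all $W_j\le E$. The initial time is calm. Start from a calm time and consider at most $T$ further rounds. Let $u_j$ count the kicks of $j$ in them so far, and let $p_j=\sum_{i<j}u_i$. By the choice of $\eta$, the change in $W_j$ differs from $p_j-(u_j+\dots+u_n)$ by at most 1.

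For $j<n$, Stage 1 gives $W_n\ge-E-3+u_j-u_n$. If $u_j-u_n>2E+3$, then $n$ is kicked and this difference does not grow. Thus $u_j-u_n\le2E+4$ throughout. A kick of $j<n$ requires

$$-E\le W_j\le E+1+p_j-u_j-u_n\le3E+5+p_j-2u_j .$$

As $p_j$ never decreases, $u_j\le p_j/2+2E+4$ at all times considered. This means $p_{j+1}+B_1\le\frac32(p_j+B_1)$, and $p_1=0$. Therefore

$$p_j\le B_j-B_1,\qquad W_j\le E+1+p_j\le B_j-3E-7. \tag{11}$$

A kick of $n$ requires $-E\le E+1+p_n-u_n$, so $u_n\le p_n+2E+2$. The total number of kicks is thus less than $T-1$. Every round that starts at a non-calm time contains a kick, so another calm time occurs within $T$ rounds. By induction, the bound on $W_j$ in (11) holds at all times.

*Stage 3: the size of $y$.* For $j<n$ we have $2y_j=W_j-W_{j+1}$, and $y_j$ decreases only when $W_j\ge-E$. By (11), $y_j\ge-B_{j+1}/2$ always.

The negative parts of $y_1,\dots,y_{n-1}$ therefore total at most $\frac32(B_n-B_1)$. That of $y_n=W_n+\sum_{j<n}y_j$ is at most $\frac32(B_n-B_1)+E+2$. Since $\sum_jy_j=W_1\le B_1$, we obtain

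$$\sum_j|y_j|\le B_1+6(B_n-B_1)+2E+4\le6B_n.\qquad\blacksquare$$

#### 4.3.5. Stability of the auxiliary system

Let $R=6(16P+8)(3/2)^{P-3}$, which is the bound (10) for $n=P-2$ and $E=4P$. At $P=32$ we have $R/\Lambda=3120\,(3/4)^{29}<3/4$, and this ratio decreases with $P$. So for $m\ge5$,

$$R+4P+2<\Lambda. \tag{12}$$

We impose the following conditions, the last two for both homogeneous histories:

$$\text{all }d_j>0,\qquad d_0>\sum_{j\ne0}d_j,\qquad 8Rd_h<d_{h+1},\qquad d_h<\kappa_h-\kappa_{h+1}<2d_h. \tag{13}$$

*If (13) holds and initially all $|y_j|\le1$, then at the start of every round*

$$\sum_{j\text{ ordinary}}|y_j|\le R,\qquad |y_h|\le P+1. \tag{14}$$

We use induction. Assume the second bound at all times before $r^*$. By (9), $|y_h|\le P+3$ up to and including $r^*$.

*Ordinary histories.* List them in the order of the first pass, with 0 last, and form $W_j$ as in Sec. 4.3.4. When $w_j$ is read, each ordinary history $i$ already passed contributes $-y_i$ to it, with error at most $1+O(\varepsilon)$. Each remaining one contributes $y_i$, the constant $-\Lambda$ being absorbed in $y_0$. Each homogeneous history contributes at most $P+3$ in modulus.

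Hence $|w_j-W_j|\le4P$ in every round before $r^*$. Now (10) gives the first bound in (14) up to and including $r^*$.

*Homogeneous histories.* From (8),

$$w_h=\hat w_h+2y_h+\kappa_{h+1}\hat\chi_h+O(\varepsilon),\qquad w_{h+1}=\hat w_h-\Delta y_h. \tag{15}$$

Together with (9) and (13), this gives

$$\hat\chi_h=\chi_h=1\ \Longrightarrow\ -d_h<\Delta y_h<0\ \text{ and }\ \chi_{h+1}=1. \tag{16}$$

While $y_h<-1$, we have $w_h<\hat w_h$ and so $\chi_h\le\hat\chi_h$. By (9) and (16), $\Delta y_h\ge d_h(1-2\chi_{h+1})$. In any $\tau$ consecutive rounds, $h+1$ is kicked at most $(\tau d_{h+1}+2R)/\kappa_{h+1}\le\tau/2+3R$ times. So during one stay below $-1$, the variable $y_h$ loses at most $6Rd_h<1$. It begins that stay above $-3$. Hence $y_h>-4$ up to time $r^*$.

While $y_h>1$, we have $\hat\chi_h\le\chi_h$ and so $\Delta y_h\le d_h$. Put $\tau=\lceil3R/d_{h+1}\rceil$, so that $\tau d_h<\frac12$. Consider $\tau$ consecutive rounds before $r^*$ that all start with $y_h\ge P$.

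The value $\chi_{h+1}$ is not constant on these rounds, since otherwise $y_{h+1}$ would move by at least $3R$. So one of them has $\chi_{h+1}=0$ and is adjacent to one with $\chi_{h+1}=1$. Between successive readings of $w_{h+1}$, each $z_i$ changes by at most $1+O(\varepsilon)$. In the round with $\chi_{h+1}=0$ we therefore have $w_{h+1}>-P-1$.

By (15), $w_h>-P-3+2P-1>0$ in that round, so $\chi_h=1$. By (16), $\hat\chi_h=0$. The total change of $y_h$ over the $\tau$ rounds is thus at most $\tau d_h-\kappa_h<0$.

A stay in the range $y_h\ge P$ begins at height at most $P+d_h$. Complete blocks of $\tau$ rounds lower $y_h$, and an incomplete block raises it by less than $\frac12$. So $y_h\le P+1$ at time $r^*$, which completes the induction. ∎

### 4.4. The effect of imbalance between fractions

We now return to the game and prove Theorem 2. Put

$$D_j=4kd_j,\qquad Q_j=4k\kappa_j .$$

These are linear forms in the fraction sizes, with integer coefficients independent of $N$. Up to a fixed sign, $D_j$ is the sum of the two lexicographic demands at $j$, and it vanishes for equal fractions. Fix a prime $q>P+2$. Call a population *admissible* if it satisfies (13) and $q$ divides every $D_j$ and $Q_j$.

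#### 4.4.1. The cycle

*For an admissible population, the game enters a cycle with positive probability. Its length and $K$ are both at least*

$$2P\cdot\operatorname{lcm}\big\{Q_j/\gcd(Q_j,D_j):\ j\text{ ordinary}\big\}. \tag{17}$$

By Sec. 4.3.2 with $\zeta=\Lambda-\frac12$, the game can start round 1 with all $|y_j|\le1$. Run the auxiliary system from that point.

During a round, $|z_j|\le|y_j|+2$ for $j\ge1$. Also $z_0$ is within $|y_0|+2$ of $\Lambda$ in the first pass, and of $-\Lambda$ in the second. By (12) and (14), before every step

$$|z_0\mp\Lambda|+\sum_{j\ge1}|z_j|<\Lambda,$$

with the upper sign in the first pass. By (7), $\sigma_j>0$ for $j\ge1$, and $w<0$ in the second pass. Moreover

$$\frac{\sigma_0+V_{P-1}}{4k}=2\Lambda-\sum_{j<P-1}z_j>0 .$$

Of the conditions (5), only $\sigma_0\ne0$ in the first pass remains to be checked.

All kicks and drifts are multiples of $q$. So at each of the $P+2$ steps of the first pass, $\sigma_0$ has the same residue modulo $q$ in every round. This residue is the starting value of $V_0$ plus a number independent of that value. Avoiding at most $P+2$ residues of $V_0$ therefore excludes $\sigma_0=0$ forever. We arrange this by changing the demand at time 0 by one of $0,2,\dots,2(q-1)$, keeping all other choices in Sec. 4.3.2.

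The game now coincides with the auxiliary system and never tosses a coin again. Its microstate is integral and bounded, so it enters a cycle.

If the microstate is the same at two times from round 1 on, the game takes the same edge at both. They therefore differ by $2PT$ for an integer $T\ge1$. By (9), $Q_j$ divides $TD_j$ for every ordinary $j$. So $2PT$ is at least (17). This bounds the length of the cycle and, by Sec. 4.1.2, the number $K$. ∎

#### 4.4.2. Counting populations

*There are constants $b_0,\varepsilon_0,\rho,c>0$ such that, for $b_0\le b\le\varepsilon_0k$, at least $\rho b^{G-1}$ populations with $\max|F_\nu-k|\le b$ are admissible and have (17) at least $cN^{P-2}$.*

The $2P+1$ forms $\sum_\nu F_\nu$, $D_j$, $Q_j$ are linearly independent, both over $\mathbb R$ and modulo $q$. To see this, note first that a fraction $(\beta,\beta)$ appears in no $Q_j$ and has coefficient $\pm2\beta_j$ in $D_j$, with a sign depending only on $j$. The vectors $(1,\beta)$ span the $(P+1)$-dimensional space over either field. So a linear relation can involve only the $Q_j$.

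The sign vectors $s$ that define the $Q_j$ are distinct and share $s_0$. Hence the $Q_j$ involve disjoint pairs of fractions, and there is no relation.

After multiplication by $4k$, conditions (13) are strict homogeneous linear inequalities in the deviations $f_\nu=F_\nu-k$. By real independence, they define a nonempty open cone in the hyperplane $\sum f_\nu=0$. Its part with $\max|f_\nu|\le b$ contains a ball of that hyperplane with radius proportional to $b$.

By independence modulo $q$, the divisibility conditions hold on a residue class of $F$ that is compatible with $\sum F_\nu=N$. So for some $\rho>0$ and all large $b$, at least $2\rho b^{G-1}$ populations in our range are admissible.

It remains to control common divisors. Let $(X,Y)$ be one of the pairs $(Q_j,D_j)$, or $(Q_j,Q_j-Q_i)$ with $i\ne j$. Eliminate one fraction size using $\sum F_\nu=N$. The linear parts of $X$ and $Y$ remain independent, so they have a nonzero integer minor $\Theta$ in two of the remaining variables. In our range $Y=O(b)$, and $Y=0$ for only $O(b^{G-2})$ populations.

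Fix all variables but those two. If $\ell$ divides both $X$ and $Y$, Cramer's rule confines each of the two to a single residue class modulo $\ell/\gcd(\ell,\Theta)$. For $\ell=O(b)$ this leaves $O(b^{G-1}/\ell^2)$ populations in total. Summing over $\ell>\ell_0$, we find that $\gcd(X,Y)>\ell_0$ for only

$$O\big(b^{G-1}/\ell_0+b^{G-2}\big)$$

populations.

Take $\ell_0$ and $b_0$ large. Then at least $\rho b^{G-1}$ admissible populations have every $\gcd(Q_j,D_j)$ and every $\gcd(Q_i,Q_j)$, $i\ne j$, at most $\ell_0$. For positive integers,

$$\operatorname{lcm}(a_1,\dots,a_n)\ge\prod_ia_i\Big/\prod_{i<j}\gcd(a_i,a_j).$$

There are $P-2$ ordinary histories and each $Q_j\ge2k$. So (17) is at least $(2k)^{P-2}\ell_0^{-P^2}\ge cN^{P-2}$. ∎

Taking $b=b_0$ proves case (i) of Theorem 2. For case (ii) take $b=\sqrt N$. By Stirling's formula, each population in this range has probability at least a positive constant times $N^{-(G-1)/2}$. The populations just counted therefore have total probability bounded away from zero. The upper bound on $K$ was obtained in Sec. 4.1.1. ∎

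## 5. Conclusions

The size of an exact Markov description of the MG depends sharply on the payoff. For large random populations, with probability tending to one, it is bounded for $\operatorname{sgn}x$, lies between two positive powers of $N$ for $x$, and is infinite for $\tanh x$. The reduction of Ref. [9] to a number of states independent of $N$ thus extends to no strictly increasing payoff.

For the linear payoff with $S=2$ and $m\ge5$, equal fractions are a singular case. A bounded imbalance can raise the longest cycle length from a constant to at least $cN^{2^m-2}$. On our cycles the minority decisions still follow one Euler circuit, and both predictabilities of Ref. [9] vanish. The long period shows only in the rankings and in the size of the demand.

These bounds concern exact representations and do not exclude good approximate ones. Our constants depend very strongly on $m$. The initial coin tosses that lead to the long cycles are atypical, so we do not claim that a typical run from zero utilities finds them. If initial utilities of the form $\beta\cdot v$ are allowed, however, Sec. 4.4.1 shows that for the populations of Theorem 2 a positive proportion of the integer vectors $v\in[-N,N]^P$ lead to such cycles from a suitable history.

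It remains open whether the largest possible exponent of $K$ is $2^m-2$, $2^m$ or in between, and whether Theorem 2 extends to $m\le4$ or to $S\ge3$.
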